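# A Sharp Dependence Threshold in the Functional Central Limit Theorem for Localized Partial Sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under geometric decay of the physical dependence measure, kernel-weighted partial sums of a piecewise locally stationary time series converge in $D'(0,1)$ to a white noise whose intensity is the local long-run variance. The critical decay rate for this conclusion is determined, for filters that are piecewise Lipschitz in $L^2$ and whose long-run variance series converges uniformly in time. The conclusion holds if the dependence measure of some order $p>2$ is $o(1/(k\log k))$, and it can fail if the measure is $O(1/(k\log k))$. At the critical rate, any limit of the full sequence is a Gaussian white noise with intensity between $2/3$ and $1$ times the long-run variance. Every constant factor in $(2/3,1)$ is produced by a Gaussian series all of whose stationary approximations are i.i.d. Without any decay condition, the second moment of a limit is at most twice the predicted one. The constant $2$ is sharp already at the rate $O(1/k)$, where limits need not be white.

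**Keywords:** Physical Dependence Measure, Piecewise Local Stationarity, Functional Central Limit Theorem, Long-Run Variance, Random Distributions

**MSC Classification:** 60F17, 62M10, 60G15, 62M15

## 1 Introduction

Near each rescaled time $t$, a locally stationary time series resembles a stationary process, which we call the *frozen process* at $t$. Inference rests on the principle that limit laws can be computed from the frozen processes alone. For sums, the only feature that enters is their long-run variance $\sigma^2(t)$. The principle is usually justified by a decay condition on the physical dependence measure $\delta_p(k)$ of Wu (2005).

Heinrichs (2026) considered the localized partial sum process
$$G_n(t)=\frac1{\sqrt n\,h_n}\sum_{i=1}^n\big(X_{i,n}-\mathbb E[X_{i,n}]\big)\,K\Big(\frac{i/n-t}{h_n}\Big),\qquad t\in[0,1],$$
of a piecewise locally stationary series in the sense of Zhou (2013). The main result there is that $G_n$ converges in $D'(0,1)$ to Gaussian white noise with intensity $\sigma^2$, if $\delta_4(k)$ decays geometrically and $n^{1/4}h_n/\log^2n\to\infty$. A pointwise limit theorem and an extension to projections on $L^2$-functions are also given. We ask how far the dependence condition can be relaxed, and what the limits are once the theorem fails.

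Throughout, the filter is piecewise Lipschitz in $L^2$, and the series defining $\sigma^2(t)$ converges uniformly in $t$. The frozen processes therefore have short memory and give an unambiguous prediction for the limit. A *limit* $G$ always means a weak limit of the full sequence $(G_n)$. Our main results concern the ratio $\mathbb E[\langle\varphi,G\rangle^2]/\int\sigma^2\varphi^2$, for a test function $\varphi$.

| Decay of $\delta_p(k)$, for some $p>2$ | What always holds | Ratios that occur |
|---|---|---|
| $o(1/(k\log k))$ | $G_n$ converges to the predicted white noise | only $1$ |
| $O(1/(k\log k))$ | any limit is Gaussian white noise, with ratio in $[2/3,1]$ | all of $(2/3,1]$ |
| no condition | any limit has ratio at most $2$ | all of $(0,2)$, with $\delta_p(k)=O(1/k)$ |

In all our examples, every frozen process is an i.i.d. standard normal sequence. The failure therefore cannot be detected from the laws of the individual frozen processes. It is also specific to non-stationary series. For a stationary series with a convergent covariance series, summation by parts gives $\operatorname{Var}\langle\varphi,G_n\rangle\to\sigma^2\int\varphi^2$, however slowly $\delta_p$ decays.

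The threshold and the constant $2/3$ have a common origin. Freezing the filter in a sum of $L$ consecutive observations costs $O(L^2/n)$ in $L^2$, which is $o(\sqrt L)$ if $L=o(n^{2/3})$. Lags between $n^{2/3}$ and $n$ escape this approximation. They make up one third of the lags up to $n$ on a logarithmic scale, and the sum of $1/(k\log k)$ over them does not vanish. Our example at the threshold rotates the contributions of these lags at different speeds. The general bounds come from averaging over the sample size, which turns $n$ into the index of a Fourier series and allows an application of Parseval's identity.

The closest earlier results assume summable dependence. Dahlhaus et al. (2019, Theorems 2.9 and 2.10) prove global and localized central limit theorems for Hölder continuous filters under $\sum_k\delta_2(k)<\infty$. Mies (2024) allows filters of bounded variation under $\delta_p(k)=O(k^{-\beta})$ with $\beta>1$. Heinrichs and Rodríguez (2026) treat Banach-valued series under a stronger summability condition. Non-summable coefficients have been studied for stationary sequences (Wu and Woodroofe 2004) and for locally stationary long-memory models (Palma and Olea 2010; Roueff and von Sachs 2011), in which the long-run variance is infinite. We know of no earlier determination of the threshold or of the constants $2/3$ and $2$.

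Several ingredients are classical. That modulation shifts a spectrum, and makes time-varying spectra non-unique, goes back at least to Priestley (1965). Our second example is a causal version of single-sideband modulation. Logarithmic averaging plays a related role in trace formulas for pseudo-differential operators (see Kalton et al. 2013), although we use no result from that theory.

Section 2 fixes the notation and Section 3 states the main results. Section 4 derives their consequences for the level of tests for a constant mean. All proofs are in Section 5.

## 2 Mathematical Preliminaries

**Random Distributions.** Let $\langle f,g\rangle=\int_0^1fg$. As in Heinrichs (2026), $G_n\rightsquigarrow G$ in $D'(0,1)$ means that $\langle\varphi,G_n\rangle\rightsquigarrow\langle\varphi,G\rangle$ for every real $\varphi\in C_c^\infty(0,1)$. For a bounded measurable $s\ge0$, the *white noise with intensity $s^2$* is the centered Gaussian random distribution $W_s$ with $\operatorname{Var}\langle\varphi,W_s\rangle=\int s^2\varphi^2$. It extends by continuity to a Gaussian process $W_s(f)$, $f\in L^2([0,1])$.

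**Piecewise Local Stationarity.** Let $(\eta_i)_{i\in\mathbb Z}$ be i.i.d. and $\mathcal F_i=(\eta_l)_{l\le i}$. The innovations may take values in a Polish space. They can always be recoded as real variables without changing any quantity below. We consider series
$$X_{i,n}=H(i/n,\mathcal F_i),\qquad i=1,\dots,n,$$
where the filter $H$ does not depend on $n$. Break points $0=t_0<\dots<t_{r+1}=1$ divide $[0,1]$ into the *pieces* $[0,t_1],(t_1,t_2],\dots,(t_r,1]$. The frozen process at $t$ is
$$Y_i(t)=H(t,\mathcal F_i)-\mathbb E[H(t,\mathcal F_i)],\qquad i\in\mathbb Z.$$
Let $\mathcal F_k^*$ be obtained from $\mathcal F_k$ by replacing $\eta_0$ with an independent copy. The physical dependence measure is
$$\delta_p(k)=\sup_{t\in[0,1]}\|H(t,\mathcal F_k)-H(t,\mathcal F_k^*)\|_p,\qquad k\ge0.$$
Every decay condition on $\delta_p$ includes its finiteness at all lags.

We write $\mathrm i$ for the imaginary unit and $|w|_q$ for the $\ell^q$-norm of a sequence. The constant $C$ may change from line to line.

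## 3 Localized Functional Central Limit Theorems and Their Failure

We work under two assumptions.

**Assumption 1.** The kernel $K$ vanishes outside $[-1,1]$, is Lipschitz on $[-1,1]$, and has integral $1$. The bandwidths $h_n>0$ tend to $0$.

**Assumption 2.** The frozen processes are square integrable and satisfy the following conditions.

1. $\|Y_0(s)-Y_0(t)\|_2\le C|s-t|$ whenever $s$ and $t$ lie in the same piece.
2. The limit $\sigma^2(t)=\lim_{m\to\infty}\sum_{|k|\le m}\operatorname{Cov}(Y_0(t),Y_k(t))$ exists uniformly in $t\in[0,1]$.

Both follow from the assumptions of Heinrichs (2026). In particular, Assumption 2(2) is automatic when $\delta_2$ is summable. Our first result extends Theorems 1 and 2 of that paper beyond summable dependence.

**Theorem 1.** *Let Assumptions 1 and 2 hold. Suppose that, for some $p>2$, $\delta_p=\delta'+\delta''$ with non-negative sequences satisfying*
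$$\sum_k\delta'(k)<\infty,\qquad\delta''(k)=o\Big(\frac1{k\log k}\Big).$$

1. *If $nh_n\to\infty$, then $\sqrt{h_n}\,G_n(t)\rightsquigarrow\mathcal N(0,\sigma_K^2(t))$ for each $t\in(0,1)$, where $\sigma_K^2(t)=\sigma^2(t-)\int_{-1}^0K^2+\sigma^2(t+)\int_0^1K^2$.*
2. *$G_n\rightsquigarrow W_\sigma$ in $D'(0,1)$.*
3. *If $nh_n\ge n^\gamma$ for some $\gamma>0$, then $(\langle f_l,G_n\rangle)_{l\le d}\rightsquigarrow(W_\sigma(f_l))_{l\le d}$ for all $f_1,\dots,f_d\in L^2([0,1])$.*

For instance, the non-summable rate $1/(k\log k\log\log k)$ is allowed. The next theorem shows that $o$ cannot be replaced by $O$, and it describes the limits that appear instead.

**Theorem 2.** *Let Assumption 1 hold.*

1. *Suppose that Assumption 2 holds and that $\delta_p(k)=O(1/(k\log k))$ for some $p>2$. If $G_n$ converges weakly in $D'(0,1)$, then the limit is a white noise with intensity $\rho(t)\sigma^2(t)$, for a measurable function $\rho:[0,1]\to[2/3,1]$.*
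2. *Let $\rho\in(2/3,1)$ and $\theta\in(0,1-\rho)$. There is a centered Gaussian series without break points, not depending on $K$ or $(h_n)$, with the following properties. It satisfies Assumption 2, every frozen process is i.i.d. $\mathcal N(0,1)$, and $\delta_p(k)=O(1/(k\log k))$ for every finite $p$. Nevertheless,*
$$G_n\rightsquigarrow\sqrt\rho\,W_1\quad\text{in }D'(0,1).$$
*If $h_n\ge n^{-\theta}$, then also $\sqrt{h_n}\,G_n(t)\rightsquigarrow\mathcal N(0,\rho\int K^2)$ for every $t\in(0,1)$.*

The exponent $\theta$ can be taken arbitrarily close to $1/3$, by choosing $\rho$ close to $2/3$. This is also best possible. Replacing $Y_i(i/n)$ by $Y_i(t)$ changes $\sqrt{h_n}G_n(t)$ by $O(n^{1/2}h_n^{3/2})$ in $L^2$. Hence, for $1/n\ll h_n\ll n^{-1/3}$, the same series has the usual pointwise limit $\mathcal N(0,\int K^2)$.

The bounds on $\rho$ follow from a statement about variances, which requires neither convergence nor higher moments. Define the logarithmic average
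$$\overline V_N(\varphi)=\frac1{\log N}\sum_{n=1}^N\frac{\operatorname{Var}\langle\varphi,G_n\rangle}n.$$

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $\varphi\in C_c^\infty(0,1)$.*

1. *Without any condition on the dependence measure,*
$$\limsup_{N\to\infty}\overline V_N(\varphi)\le2\int_0^1\sigma^2\varphi^2.$$
*In particular, if $G_n\rightsquigarrow G$ in $D'(0,1)$, then $\mathbb E[\langle\varphi,G\rangle^2]\le2\int\sigma^2\varphi^2$.*
2. *If $\delta_2(k)=o(1/k)$, then*
$$\frac23\int_0^1\sigma^2\varphi^2\le\liminf_{N\to\infty}\overline V_N(\varphi)\le\limsup_{N\to\infty}\overline V_N(\varphi)\le\int_0^1\sigma^2\varphi^2.$$

A second transition occurs at the rate $1/k$.

**Theorem 4.** *Let $\tau\in(-1,1)$ and $\lambda>0$. There is a centered Gaussian series without break points that satisfies Assumption 2, has i.i.d. $\mathcal N(0,1)$ frozen processes, and has $\delta_p(k)=O(1/k)$ for every finite $p$. Under Assumption 1, its process $G_n$ converges in $D'(0,1)$ to a centered Gaussian random distribution $G$ with*
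$$\operatorname{Var}\langle\varphi,G\rangle=\int_0^1\varphi^2+\tau\int_0^1\!\!\int_0^1\varphi(s)\varphi(t)\frac{\sin\lambda(s-t)}{\pi(s-t)}\,ds\,dt.\tag{1}$$

For $\tau\ne0$, this limit is not a white noise. By Plancherel's theorem, the double integral tends to $\int\varphi^2$ as $\lambda\to\infty$. For each fixed $\varphi\neq0$, the ratio of (1) to $\int\varphi^2$ therefore takes every value in $(0,2)$. Thus the constant $2$ in Theorem 3(1) is sharp, and both bounds in Theorem 3(2) fail under $\delta_2(k)=O(1/k)$.

## 4 Application to Change Detection

Heinrichs (2026) tests for a constant mean by projecting a kernel estimator of the mean on a test function. We consider the version of this test based on the plain kernel estimator $\hat\mu_n(t)=(nh_n)^{-1}\sum_iX_{i,n}K((i/n-t)/h_n)$.

Fix $\alpha\in(0,1)$ and $\varphi\in C_c^\infty(0,1)$ with $\int\varphi=0$ and $s^2=\int\sigma^2\varphi^2>0$. Let $\hat s_n\to s$ in probability, where $\hat s_n=s$ is allowed. The hypothesis of a constant mean is rejected if
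$$\sqrt n\,|\langle\varphi,\hat\mu_n\rangle|>\hat s_n\,q_{1-\alpha/2},\tag{2}$$
where $q_{1-\alpha/2}$ is the standard normal quantile. For $x\in[0,\infty]$ and a standard normal $Z$, put $\Lambda(x)=\mathbb P(\sqrt x\,|Z|>q_{1-\alpha/2})$.

**Proposition 5.** *Let Assumptions 1 and 2 hold and let the mean be constant. Denote by $\alpha_n$ the probability of (2).*

1. *Under the dependence condition of Theorem 1, $\alpha_n\to\alpha$.*
2. *If $\delta_p(k)=O(1/(k\log k))$ for some $p>2$ and $\alpha_n$ converges, its limit lies in $[\Lambda(2/3),\alpha]$. Every value in $(\Lambda(2/3),\alpha]$ occurs.*
3. *If the series is Gaussian and $\alpha_n$ converges, its limit is at most $\Lambda(2)$. Every value in $(0,\Lambda(2))$ occurs with $\delta_2(k)=O(1/k)$.*

For $\alpha=5\%$, we have $\Lambda(2/3)\approx1.6\%$ and $\Lambda(2)\approx16.6\%$. The long-run variance estimator in Heinrichs (2026) uses blocks of length $o(n^{2/5})$. On such blocks the freezing error is negligible, so the estimator targets $\sigma^2$ and not the variance of the actual limit.

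## 5 Proofs

We write $h=h_n$. For $f\in L^2([0,1])$, extended by zero, let $f^h(x)=\int f(x-hu)K(u)\,du$. Then
$$\langle f,G_n\rangle=Z_n(f^h),\qquad Z_n(\psi)=\frac1{\sqrt n}\sum_{i=1}^n\psi(i/n)Y_i(i/n).$$
If $\varphi\in C_c^\infty(0,1)$, then $\varphi^h\in C_c^\infty(0,1)$ for large $n$, and $\varphi^h\to\varphi$ and $(\varphi^h)'\to\varphi'$ uniformly.

Let $v_m(t)=m^{-1}\operatorname{Var}(\sum_{i=1}^mY_i(t))$. These are the Cesàro means of the sums in Assumption 2(2), so they are uniformly bounded and converge uniformly to $\sigma^2$. Each frozen covariance is Lipschitz on each piece, so $\sigma^2$ is uniformly continuous on each piece.

Define the mutually orthogonal projections
$$Q_j=\mathbb E[\,\cdot\mid\eta_j,\eta_{j+1},\dots]-\mathbb E[\,\cdot\mid\eta_{j+1},\eta_{j+2},\dots].$$
Then $Y_i(t)=\sum_{k\ge0}Q_{i-k}Y_i(t)$ in $L^2$. Since $Q_0Y_k(t)$ is a conditional expectation of $H(t,\mathcal F_k)-H(t,\mathcal F_k^*)$, we have $\|Q_{i-k}Y_i(t)\|_p\le\delta_p(k)$. Put
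$$Y_i^{(m)}(t)=\sum_{k=0}^mQ_{i-k}Y_i(t)=\mathbb E[Y_i(t)\mid\eta_{i-m},\dots,\eta_i],$$
and let $G_n^{(m)}$ be the localized process built from the variables $Y_i^{(m)}(i/n)$.

### 5.1 Auxiliary Results

In this subsection, Assumption 2 holds, $p>2$, and $\delta_p=\delta'+\delta''$, where $\delta'\ge0$ is summable and $0\le\delta''(k)=O(1/(k\log k))$. For $m\le L$, let
$$\Delta(m,L)=\sum_{k>m}\delta'(k)+\sum_{m<k\le L}\delta''(k)+\Big(L\sum_{k>L}\delta''(k)^2\Big)^{1/2}.$$
The last term is $O(1/\log L)$, and $\sum_{m<k\le L}1/(k\log k)\le\log(\log L/\log m)$ for $m\ge2$. Hence $\Delta(m,L)\to0$ as $L\to\infty$ in each of the following two cases:
$$\frac{\log m}{\log L}\to1;\qquad\text{or}\qquad\liminf\frac{\log m}{\log L}>0\ \text{ and }\ \delta''(k)=o\Big(\frac1{k\log k}\Big).\tag{3}$$

The first lemma is the standard $m$-dependent approximation (see Liu and Lin 2009), with the lags beyond $L$ treated in $\ell^2$.

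**Lemma 6.** *Let $w$ be a real sequence with at most $L$ non-zero entries, where $L\ge16$. For $m\le L$ and arbitrary $u_i\in[0,1]$,*
$$\Big\|\sum_iw_iY_i^{(m)}(u_i)\Big\|_p\le C|w|_2\log\log L,\qquad\Big\|\sum_iw_i\big(Y_i(u_i)-Y_i^{(m)}(u_i)\big)\Big\|_2\le|w|_2\,\Delta(m,L).$$

*Proof.* Decompose both sums by the projections $Q_j$, which yields reversed martingale differences. By Burkholder's inequality, the square of the first norm is at most $C\sum_j(\sum_{k\le m}|w_{j+k}|\delta_p(k))^2$. Young's inequality and $\sum_{k\le L}\delta_p(k)\le C\log\log L$ give the first bound.

By orthogonality, the square of the second norm is at most $\sum_j(\sum_{k>m}|w_{j+k}|\delta_p(k))^2$. Split $\delta_p$ into the three parts that appear in $\Delta(m,L)$. For the first two, apply Young's inequality with $w\in\ell^2$. For the third, apply it with $w\in\ell^1$ and use $|w|_1\le\sqrt L|w|_2$. ∎

**Lemma 7.** *Let $I_n\subset\{1,\dots,n\}$ consist of $L=L_n\to\infty$ consecutive integers. Let the weights $w_i=w_{i,n}$ satisfy $|w_i|\le CL^{-1/2}$ and $|w_i-w_j|\le C|i-j|L^{-3/2}$ on $I_n$. Put $T_n=\sum_{i\in I_n}w_iY_i(i/n)$.*

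1. *For every $x\in\mathbb R$, $\ \mathbb E[e^{\mathrm ixT_n}]-e^{-x^2\operatorname{Var}(T_n)/2}\to0$.*
2. *If $\delta''(k)=o(1/(k\log k))$, then $\operatorname{Var}(T_n)-\sum_{i\in I_n}w_i^2\sigma^2(i/n)\to0$.*

*Proof.* For $m<b<L$, divide $I_n$ into blocks of length $b$ separated by gaps of length $m$. Discard the gaps, an incomplete last block, and the at most $r$ blocks whose rescaled times meet more than one piece. This removes $O(Lm/b+b)$ indices. For the remaining blocks $B$, the variables $\xi_B=\sum_{i\in B}w_iY_i^{(m)}(i/n)$ are independent. Lemma 6 gives
$$\Big\|T_n-\sum_B\xi_B\Big\|_2\le C\Delta(m,L)+C\Big(\frac mb+\frac bL\Big)^{1/2}\log\log L.\tag{4}$$

For part 1, take $m=\lfloor L/\log L\rfloor$ and $b=\lfloor L/\sqrt{\log L}\rfloor$. Then (4) tends to zero by (3). With $q=\min(p,3)$, Lemma 6 also gives
$$\sum_B\mathbb E|\xi_B|^q\le C(b/L)^{q/2-1}(\log\log L)^q\to0.$$
By Taylor expansion, $|\mathbb Ee^{\mathrm ix\xi_B}-e^{-x^2\mathbb E\xi_B^2/2}|\le C|x|^q\,\mathbb E|\xi_B|^q$. Taking products proves the claim for $\sum_B\xi_B$. It carries over to $T_n$ by (4), because $y\mapsto e^{\mathrm ixy}$ and $y\mapsto e^{-x^2y^2/2}$ are Lipschitz.

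For part 2, take $m=\lfloor L^{1/4}\rfloor$ and $b=m^2$. Again (4) tends to zero by (3). Let $j$ be the first index of a block $B$. The Lipschitz conditions, $L\le n$ and Lemma 6 yield
$$\Big\|\xi_B-w_j\sum_{i\in B}Y_i(j/n)\Big\|_2\le Cb^2L^{-3/2}+C\sqrt{b/L}\,\Delta(m,L)=o\big(\sqrt{b/L}\big).$$
Hence, uniformly in $B$,
$$\mathbb E\xi_B^2=bw_j^2v_b(j/n)+o(b/L)=\sum_{i\in B}w_i^2\sigma^2(i/n)+o(b/L).$$
Sum over the at most $L/b$ blocks. The discarded indices contribute $o(1)$ to $\sum_i w_i^2\sigma^2(i/n)$. ∎

### 5.2 Proof of Theorem 1

For part 1, apply Lemma 7 with $w_i=(nh)^{-1/2}K((i/n-t)/h)$ on $I_n=\{1\le i\le n:|i/n-t|\le h\}$. For part 2, apply it with $w_i=n^{-1/2}\varphi^h(i/n)$ and $L=n$. The Riemann sums $\sum_iw_i^2\sigma^2(i/n)$ converge to $\sigma_K^2(t)$ and to $\int\sigma^2\varphi^2$, respectively.

For part 3, it suffices to show that, for all large $n$,
$$\operatorname{Var}\langle f,G_n\rangle\le C\|f\|_{L^2}^2,\qquad f\in L^2([0,1]).\tag{5}$$
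The claim then follows from part 2, the density of $C_c^\infty(0,1)$ in $L^2$, and the Cramér–Wold device. The Cauchy–Schwarz inequality alone does not give (5), since $\mathbb E\|G_n\|_{L^2}^2$ is of order $1/h$ even for i.i.d. data.

Let $m=\lfloor nh\rfloor$, so that $\Delta(m,n)\to0$ by (3). From $f^h(x)^2\le Ch^{-1}\int_{|t-x|\le h}f(t)^2dt$ and $nh\ge1$, we get $n^{-1}\sum_if^h(i/n)^2\le C\|f\|_{L^2}^2$. Lemma 6 then gives
$$\|\langle f,G_n-G_n^{(m)}\rangle\|_2\le C\|f\|_{L^2}.$$
Lemma 7(2) applies to the weights of part 1 along any sequence of points $t\in[0,1]$. Together with Lemma 6, it yields $\sup_t\operatorname{Var}G_n^{(m)}(t)\le C/h$. Finally, $G_n^{(m)}(s)$ and $G_n^{(m)}(t)$ are independent if $|s-t|>3h$. Therefore
$$\operatorname{Var}\langle f,G_n^{(m)}\rangle\le\frac Ch\iint_{|s-t|\le3h}|f(s)f(t)|\,ds\,dt\le C\|f\|_{L^2}^2,$$
which proves (5). ∎

### 5.3 Proof of Theorem 2

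#### Part 1

We use Theorem 3, whose proof in Section 5.4 is independent of this section.

Suppose that $G_n\rightsquigarrow G$, and let $V_n(\varphi)=\operatorname{Var}\langle\varphi,G_n\rangle$. By Lemma 7(1), $e^{-x^2V_n(\varphi)/2}$ converges to the characteristic function of $\langle\varphi,G\rangle$, which is non-zero near $x=0$. Hence $V_n(\varphi)$ has a finite limit $V(\varphi)$, and $G$ is centered Gaussian with variance form $V$. Theorem 3(2) gives
$$\tfrac23\textstyle\int\sigma^2\varphi^2\le V(\varphi)\le\int\sigma^2\varphi^2.\tag{6}$$
Thus $V(\varphi)=\langle T\varphi,\varphi\rangle$ for a bounded self-adjoint operator $T$ on $L^2([0,1])$, and (6) extends to all of $L^2$.

Let $\varphi\in C_c^\infty(0,u)$ and $\psi\in C_c^\infty(u,1)$, and put $m=\lfloor n/\log n\rfloor$. For large $n$, $\langle\varphi,G_n\rangle$ is independent of $\langle\psi,G_n^{(m)}\rangle$. Moreover, $\|\langle\psi,G_n-G_n^{(m)}\rangle\|_2\to0$ by Lemma 6 and (3). It follows that
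$$\langle T\varphi,\psi\rangle=\lim_n\operatorname{Cov}(\langle\varphi,G_n\rangle,\langle\psi,G_n\rangle)=0.$$
By density, $T$ commutes with multiplication by $\mathbf 1_{[0,u]}$ for every $u$. Hence $Tf=f\cdot T1$ for all step functions $f$. Applying (6) to indicators of intervals gives $\frac23\sigma^2\le T1\le\sigma^2$ almost everywhere. So $T$ is multiplication by $\rho\sigma^2$ with $2/3\le\rho\le1$.

#### Part 2

For a sequence $x$, write $\hat x(\omega)=\sum_lx_le^{-\mathrm il\omega}$.

*Step 1: coefficients whose partial sums move slowly on a sphere.* Fix $\theta_1\in(\theta,1-\rho)$. The function $\vartheta(u)=e^u/(2+e^u)$ increases from $0$ to $1/3$ on $(-\infty,0)$, and $\theta_1<1-\rho<1/3$. By translating a narrow bump, we find a real $g\in C_c^\infty(\mathbb R)$ with
$$\operatorname{supp}g\subset\{u<0:\vartheta(u)>\theta_1\},\qquad\int g^2=1,\qquad\int g^2(1-\vartheta)=\rho.\tag{7}$$
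Let $k_0$ be a large integer and write $\bar x=x+k_0$. Define functions of $s\in\mathbb R$ by
$$U(x)=g(\,\cdot-\log\log\bar x),\qquad b_0=U(0),\qquad b_k=U(k)-U(k-1)\quad(k\ge1).$$
Each $U(x)$ is a unit vector of $L^2(\mathbb R)$. Differentiating $U$ twice gives, for $k\ge1$,
$$\|b_k\|\le\frac C{\bar k\log\bar k},\qquad\|b_{k+1}-b_k\|\le\frac C{\bar k^2\log\bar k}.\tag{8}$$
These bounds hold both in the $L^2(\mathbb R)$-norm and in the supremum norm, with $C$ independent of $k_0$. For large $k_0$,
$$b_k(s)\ne0\quad\text{implies}\quad0<s<\log\log\bar k.\tag{9}$$

Let $B(s,\omega)=\sum_kb_k(s)e^{-\mathrm ik\omega}$. For each $s$ this is a finite sum, bounded in modulus by $\|g\|_\infty+\|g'\|_{L^1}$. We claim that, in both norms, as $\omega\to0$,
$$B(\cdot,\omega)=g\big(\cdot-\log\log(1/|\omega|)\big)+O\big(1/\log(1/|\omega|)\big).\tag{10}$$
Put $M=\lfloor1/|\omega|\rfloor$. The terms with $k\le M$ sum to $U(M)$, up to an error of at most $|\omega|\sum_{k\le M}k\|b_k\|$. By summation by parts, the remaining terms contribute at most $C|\omega|^{-1}\sum_{k>M}\|b_{k+1}-b_k\|$. Both bounds are $O(1/\log M)$ by (8). Since $\log\log\bar M=\log\log(1/|\omega|)+O(|\omega|)$, this proves (10).

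*Step 2: whitening.* Here norms and inner products of the $b_k$ are those of $L^2(\mathbb R)$. Let $R_l=\sum_{k\ge0}\langle b_k,b_{k+|l|}\rangle$. For $l\ge1$,
$$R_l=\langle U(l),b_l\rangle+\sum_{k=1}^l\langle b_k,b_{k+l}-b_l\rangle+\sum_{k>l}\langle b_k,b_{k+l}\rangle.$$
The first term equals $\|b_l\|^2/2$, because $U(l)$ and $U(l-1)$ have the same norm. By (8), the second is at most $C(\bar l^2\log\bar l)^{-1}\sum_{k\le l}1/\log\bar k$ in modulus, and the third is at most $C\sum_{k>l}(\bar k\log\bar k)^{-2}$. Also $R_0=1+\sum_{k\ge1}\|b_k\|^2$. Therefore the sequence $x_l=R_l-\mathbf 1_{\{l=0\}}$ satisfies
$$|x_l|\le C\nu_l,\qquad\nu_l=\frac1{(|l|+k_0)\log^2(|l|+k_0)},$$
with $C$ independent of $k_0$.

We have $\sum_l\nu_l\le C/\log k_0$, and $\nu_j\le8\nu_l$ whenever $|j|\ge|l|/2$. Hence $\nu*\nu\le(C/\log k_0)\,\nu$. Now fix $k_0$ so large that $|x|_1\le1/2$ and that the convolution powers satisfy $|(x^{*j})_l|\le C2^{-j}\nu_l$ for all $j\ge1$.

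The function $F=\hat R$ is then continuous, with values in $[1/2,3/2]$. Comparing Fourier coefficients gives $F(\omega)=\int|B(s,\omega)|^2ds$ almost everywhere. In particular, $F(0)=1$ by (10).

We apply the classical factorization through the logarithm. The sequence $y=\sum_{j\ge1}(-1)^{j-1}x^{*j}/j$ is real and even, with $|y_l|\le C\nu_l$ and $\hat y=\log F$. Let $y^+_l$ equal $y_l$ for $l>0$, $y_0/2$ for $l=0$, and $0$ for $l<0$. Then $c=\sum_{j\ge0}(-y^+)^{*j}/j!$ is real and supported on $l\ge0$. It satisfies $c_l=O(\nu_l)$ and $|\hat c|^2=1/F$.

Define $a_k=\sum_{l=0}^kc_lb_{k-l}\in L^2(\mathbb R)$. Splitting the sum at $l=k/2$ gives
$$\|a_k\|\le|c|_1\sup_{j\ge k/2}\|b_j\|+\sup_{l\ge k/2}|c_l|\sum_{j\le k}\|b_j\|=O\Big(\frac1{k\log k}+\frac{\log\log k}{k\log^2k}\Big).\tag{11}$$
Moreover, the function
$$f(s,\omega)=\Big|\sum_ka_k(s)e^{-\mathrm ik\omega}\Big|^2=\frac{|B(s,\omega)|^2}{F(\omega)}$$
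is bounded, and $\int f(s,\omega)\,ds=1$ for almost every $\omega$.

*Step 3: the time series.* Let $\eta_i=(\mathsf B_i,\mathsf B_i')$ be i.i.d. pairs of independent Brownian motions on $[0,\infty)$. With $\lambda(s)=\exp(e^s/2)$, define
$$H(t,\mathcal F_i)=\sum_{k\ge0}\int_0^\infty a_k(s)\Big[\cos(\lambda(s)t)\,d\mathsf B_{i-k}(s)+\sin(\lambda(s)t)\,d\mathsf B'_{i-k}(s)\Big].$$
These variables are centered and jointly Gaussian. We have $\delta_p(k)=C_p\|a_k\|=O(1/(k\log k))$ by (11). Let
$$\Gamma(s,l)=\sum_ka_k(s)a_{k+|l|}(s)=\frac1{2\pi}\int_{-\pi}^\pi e^{\mathrm il\omega}f(s,\omega)\,d\omega.$$
Then
$$\operatorname{Cov}\big(Y_{j+l}(t),Y_j(t')\big)=\int_0^\infty\cos\big(\lambda(s)(t-t')\big)\,\Gamma(s,l)\,ds.\tag{12}$$
For $t=t'$ this equals $\mathbf 1_{\{l=0\}}$. Hence every frozen process is i.i.d. standard normal, and Assumption 2(2) holds with $\sigma\equiv1$.

Since $F\ge1/2$, we have $\Gamma(s,0)\le2\sum_kb_k(s)^2$. By (9), $\lambda(s)^2\le\bar k$ wherever $b_k(s)\ne0$. Therefore
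$$\|Y_0(t)-Y_0(t')\|_2^2\le|t-t'|^2\int\lambda(s)^2\Gamma(s,0)\,ds\le2|t-t'|^2\sum_k\bar k\|b_k\|^2.$$
The last sum is finite by (8), so Assumption 2(1) holds.

*Step 4: the limit.* Let $w=(w_{j,n})_{j\in\mathbb Z}$ be real weights supported on $\{1,\dots,n\}$, with
$$|w|_2\le C,\qquad\sum_j|w_{j+1}-w_j|\le Cn^{(\theta-1)/2}.\tag{13}$$
This covers the weights of $\langle\varphi,G_n\rangle$, and those of $\sqrt h\,G_n(t)$ when $h\ge n^{-\theta}$. In these two cases $|w|_2^2$ tends to $\int\varphi^2$ and $\int K^2$, respectively. As the series is Gaussian, it remains to prove that
$$\operatorname{Var}\Big(\sum_jw_jX_{j,n}\Big)=\rho|w|_2^2+o(1).\tag{14}$$

By (12) and the evenness of $\Gamma(s,\cdot)$, the variance equals
$$\int_0^\infty\frac1{2\pi}\int_{-\pi}^\pi|\hat w(\omega)|^2f\big(s,\omega+\lambda(s)/n\big)\,d\omega\,ds.$$
Since $|\hat w|^2\le Cn$, (9) shows that the range $s>\log\log n$ contributes at most $Cn\sum_{\bar k>n}\|b_k\|^2=O(\log^{-2}n)$. The rest equals $(2\pi)^{-1}\int_{-\pi}^\pi|\hat w|^2F_n$, where
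$$F_n(\omega)=\int_0^{\log\log n}f\big(s,\omega+\lambda(s)/n\big)\,ds\le C\log\log n.$$

Put $\omega_n=n^{\theta_1-1}/\log n$. By (13) and summation by parts, $|\hat w(\omega)|^2\le Cn^{\theta-1}\omega^{-2}$. Hence
$$\int_{\omega_n<|\omega|\le\pi}|\hat w|^2(1+F_n)\le Cn^{\theta-\theta_1}\log n\,\log\log n\to0.$$
By Parseval's identity, (14) follows once we show that $F_n\to\rho$ uniformly on $|\omega|\le\omega_n$.

Substitute $\lambda(s)=n^z$. Then $s=\log(2z\log n)$, $ds=dz/z$ and $z\le1/2$. Write $\omega'=\omega+n^{z-1}$.

If $z<\theta_1$, then $|\omega'|\le2n^{\theta_1-1}$. Apart from at most one $z$ with $\omega'=0$,
$$s-\log\log(1/|\omega'|)\le\log\frac{2\theta_1}{1-\theta_1}+o(1)=\vartheta^{-1}(\theta_1)+o(1).$$
For large $n$, this lies to the left of $\operatorname{supp}g$. So $f(s,\omega')=O(\log^{-2}n)$ by (10), and this range contributes $O(\log\log n/\log^2n)$ to $F_n(\omega)$.

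If $\theta_1\le z\le1/2$, then $\omega'=n^{z-1}(1+o(1))$ uniformly, and
$$s-\log\log(1/\omega')=\log\frac{2z}{1-z}+o(1)=\vartheta^{-1}(z)+o(1).$$
Now use (10), $F(0)=1$, the identity $\vartheta'=\vartheta(1-\vartheta)$, and (7). Uniformly on $|\omega|\le\omega_n$,
$$F_n(\omega)\to\int_{\theta_1}^{1/2}g^2\big(\vartheta^{-1}(z)\big)\frac{dz}z=\int g^2(u)\big(1-\vartheta(u)\big)\,du=\rho.\qquad∎$$

### 5.4 Proof of Theorem 3

*Step 1: the transfer function.* Let $\mathcal K$ be the range of $Q_0$ in complex $L^2(\Omega)$, with norm $\|\cdot\|$. Put $a_k(t)=Q_0Y_k(t)$. These are real random variables with $\|a_k(t)\|\le\delta_2(k)$. Define
$$A(t,\omega)=\sum_{k\ge0}a_k(t)e^{-\mathrm ik\omega},$$
where the series converges in the Hilbert space $\mathcal E=L^2((0,\pi);\mathcal K)$. We use the orthogonality of the $Q_j$, shift invariance, Parseval's identity and the symmetry $\omega\mapsto-\omega$. For finitely many real weights, they give
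$$\operatorname{Var}\Big(\sum_jw_jY_j(u_j)\Big)=\frac1\pi\int_0^\pi\Big\|\sum_jw_jA(u_j,\omega)e^{\mathrm ij\omega}\Big\|^2d\omega.\tag{15}$$

In the same way, $\|A(s,\cdot)-A(t,\cdot)\|_{\mathcal E}^2=\pi\|Y_0(s)-Y_0(t)\|_2^2$. So $t\mapsto A(t,\cdot)$ is Lipschitz on each piece, and there it is the integral of a bounded $\mathcal E$-valued derivative. By Fubini's theorem, we may choose $A$ jointly measurable and, for almost every $\omega$, absolutely continuous in $t$ on each piece.

A special case of (15) is
$$v_m(t)=\frac1{\pi m}\int_0^\pi\frac{\sin^2(m\omega/2)}{\sin^2(\omega/2)}\|A(t,\omega)\|^2d\omega.$$
The ratio of squared sines is at least $4m^2/\pi^2$ on $(0,\pi/m]$, and $v_m$ is uniformly bounded. This gives the first of the following bounds, uniformly in $t$ and $x\in(0,\pi]$. The second follows from the first by dyadic decomposition:
$$\int_0^x\|A(t,\omega)\|^2d\omega\le Cx,\qquad\int_x^\pi\|A(t,\omega)\|^2\frac{d\omega}{\omega^2}\le\frac Cx.\tag{16}$$

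Next, $\sum_{m\le N}v_m(t)/m=\int_0^\pi k_N(\omega)\|A(t,\omega)\|^2d\omega$, where
$$k_N(\omega)=\frac1{\pi\sin^2(\omega/2)}\sum_{m=1}^N\frac{\sin^2(m\omega/2)}{m^2}\le N.$$
The identity $\sum_{m\ge1}m^{-2}\sin^2(m\omega/2)=\omega(2\pi-\omega)/8$ shows that $k_N(\omega)=\omega^{-1}+O(1+N^{-1}\omega^{-2})$. Split the integral at $1/N$ and use (16). Uniformly in $t$, we obtain
$$\int_{1/N}^\pi\|A(t,\omega)\|^2\frac{d\omega}\omega=\sum_{m\le N}\frac{v_m(t)}m+O(1)=\big(\sigma^2(t)+o(1)\big)\log N.\tag{17}$$
By monotonicity, this also holds for non-integer $N\to\infty$.

*Step 2: the sample size as a Fourier index.* Let $\psi$ be either $\varphi$ or an indicator $\mathbf 1_{(u,1]}$. All constants below are uniform in $u$. Put $\Psi(t,\omega)=\psi(t)A(t,\omega)$ and
$$c_n(\omega)=\int_0^1\Psi(t,\omega)e^{\mathrm in\omega t}dt\quad(n\in\mathbb Z),\qquad q(\omega)=\int_0^1\|\Psi(t,\omega)\|^2dt.$$
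For fixed $\omega\in(0,\pi)$, the functions $e^{\mathrm in\omega t}$, $n\in\mathbb Z$, form an orthogonal basis of $L^2([0,2\pi/\omega])$. This interval contains $[0,1]$. Hence
$$\sum_{n\in\mathbb Z}\|c_n(\omega)\|^2=\frac{2\pi}\omega q(\omega),\qquad\|c_n(\omega)\|^2\le q(\omega).\tag{18}$$

For $n\ge1$, define $\tilde c_n$ like $c_n$, with $\Psi(\lceil nt\rceil/n,\omega)$ in place of $\Psi(t,\omega)$. Then
$$\tilde c_n(\omega)=\frac{1-e^{-\mathrm i\omega}}{\mathrm in\omega}\sum_{j=1}^n\Psi(j/n,\omega)e^{\mathrm ij\omega}.$$
By (15),
$$\frac{\operatorname{Var}Z_n(\psi)}n=\frac1\pi\int_0^\pi\kappa(\omega)\|\tilde c_n(\omega)\|^2d\omega,\qquad\kappa(\omega)=\frac{\omega^2}{4\sin^2(\omega/2)}\in[1,1+C\omega^2].$$
The map $t\mapsto\Psi(t,\cdot)\in\mathcal E$ is bounded, and it is Lipschitz apart from at most $r+1$ jumps. Minkowski's inequality thus gives $\|\tilde c_n-c_n\|_{\mathcal E}\le C/n$, which is square summable. Consequently
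$$\Big(\sum_{n=1}^N\frac{\operatorname{Var}Z_n(\psi)}n\Big)^{1/2}=M_N(\Psi)+O(1),\qquad M_N(\Psi)^2=\frac1\pi\int_0^\pi\kappa(\omega)\sum_{n=1}^N\|c_n(\omega)\|^2d\omega.\tag{19}$$
Note that $M_N$ is a seminorm.

*Step 3: proof of part 1.* Use the second relation in (18) for $\omega<1/N$ and the first for $\omega\ge1/N$. Since $\int_0^xq\le Cx$ by (16), this gives
$$M_N(\Psi)^2\le2\int_{1/N}^\pi q(\omega)\frac{d\omega}\omega+O(1).\tag{20}$$
By (17), the right-hand side is $(2\int\sigma^2\psi^2+o(1))\log N$.

It remains to account for the kernel. For large $n$, we have $\varphi^h-\varphi=\int_0^1(\varphi^h-\varphi)'(u)\mathbf 1_{(u,1]}\,du$ on $[0,1]$. Hence
$$\operatorname{Var}Z_n(\varphi^h-\varphi)\le\|(\varphi^h-\varphi)'\|_\infty^2\int_0^1\operatorname{Var}Z_n(\mathbf 1_{(u,1]})\,du.$$
The first factor tends to zero. By (19) and (20) for indicators, it follows that $\sum_{n\le N}n^{-1}\operatorname{Var}Z_n(\varphi^{h_n}-\varphi)=o(\log N)$. Thus
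$$\overline V_N(\varphi)^{1/2}=\frac{M_N(\varphi A)}{\sqrt{\log N}}+o(1).\tag{21}$$
This proves the bound in part 1. If $G_n\rightsquigarrow G$, the portmanteau theorem gives
$$\mathbb E[\langle\varphi,G\rangle^2]\le\liminf_n\operatorname{Var}\langle\varphi,G_n\rangle\le\limsup_N\overline V_N(\varphi).$$

*Step 4: the upper bound in part 2.* Write $A=A_1-\mathrm iA_2$, where $A_1=\sum_ka_k\cos k\omega$ and $A_2=\sum_ka_k\sin k\omega$ are real. Then $\|A\|^2=\|A_1\|^2+\|A_2\|^2$. Split $A_2$ at $k=1/x$ and use $\delta_2(k)=o(1/k)$. Uniformly in $t$, as $x\to0$,
$$\int_0^x\|A_2(t,\omega)\|^2d\omega\le2x\Big(x\sum_{k\le1/x}k\delta_2(k)\Big)^2+\pi\sum_{k>1/x}\delta_2(k)^2=o(x).$$
By dyadic decomposition, $\int_{1/N}^\pi\|A_2\|^2d\omega/\omega=o(\log N)$. The bound (20), applied to $\varphi A_2$, gives $M_N(\varphi A_2)^2=o(\log N)$. Therefore (16), (17) and (21) hold with $A_1$ in place of $A$. The function $A_1$ also inherits the regularity of $A$ in $t$.

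From now on, let $\Psi=\varphi A_1$. As $\Psi$ is real, $c_{-n}=\overline{c_n}$, and (18) becomes
$$\sum_{n\ge1}\|c_n(\omega)\|^2=\frac\pi\omega q(\omega)-\frac12\|c_0(\omega)\|^2.\tag{22}$$
This removes the factor $2$ from (20) and proves the upper bound.

*Step 5: the lower bound in part 2.* Let $\dot c_n(\omega)$ be defined like $c_n(\omega)$, with $\partial_t\Psi$ in place of $\Psi$. Let $J(\omega)$ be the sum of the norms of the one-sided limits of $\Psi(\cdot,\omega)$ at the break points. These limits inherit (16), so $\int_x^\pi J^2\omega^{-2}d\omega\le C/x$.

Integration by parts on each piece gives
$$\|c_n(\omega)\|\le\frac{J(\omega)+\|\dot c_n(\omega)\|}{n\omega}.$$
Apply (18) to $\partial_t\Psi$, which is square integrable on $[0,1]\times(0,\pi)$. We obtain
$$\int_x^\pi\sum_{n>N}\|c_n(\omega)\|^2d\omega\le\frac2N\int_x^\pi\frac{J^2}{\omega^2}\,d\omega+\frac{4\pi}{N^2x^3}\int_0^\pi\!\!\int_0^1\|\partial_t\Psi\|^2dt\,d\omega\le\frac C{Nx}+\frac C{N^2x^3}.$$
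For $x=N^{-2/3}$, this is bounded. By $\kappa\ge1$, (22) and (17),
$$M_N(\Psi)^2\ge\int_{N^{-2/3}}^\pi q(\omega)\frac{d\omega}\omega-O(1)=\Big(\frac23\int_0^1\sigma^2\varphi^2+o(1)\Big)\log N.$$
Together with (21), this completes the proof. ∎

### 5.5 Proof of Theorem 4

Choose $\beta\in\mathbb R$ with $\tanh(\pi\beta)=\tau$. Using the principal logarithm, define
$$D(z)=\frac1{\sqrt{\cosh\pi\beta}}\exp\Big(\mathrm i\beta\log\frac{1+z}{1-z}\Big),$$
and let $d_k$ be its Taylor coefficients at $0$. The function $D$ is analytic and bounded on the plane slit along $(-\infty,-1]$ and $[1,\infty)$. As in singularity analysis (Flajolet and Odlyzko 1990), move the contour in Cauchy's formula onto the slits. This gives $|d_k|\le C\int_1^\infty x^{-k-1}dx=C/k$ for $k\ge1$.

At $z=e^{-\mathrm i\omega}$ we have $(1+z)/(1-z)=-\mathrm i\cot(\omega/2)$. Hence
$$|D(e^{-\mathrm i\omega})|^2=\frac{e^{\pi\beta\operatorname{sgn}\omega}}{\cosh\pi\beta}=1+\tau\operatorname{sgn}\omega,\qquad0<|\omega|<\pi.$$
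Let the $\eta_j$ be complex, with independent standard normal real and imaginary parts. Set
$$H(t,\mathcal F_j)=\operatorname{Re}\Big(e^{-\mathrm i\lambda t}\sum_{k\ge0}d_k\eta_{j-k}\Big).$$
The series is centered Gaussian, and $\delta_p(k)=C_p|d_k|=O(1/k)$. Since $\mathbb E\eta_j^2=0$ and $\mathbb E|\eta_j|^2=2$,
$$\operatorname{Cov}\big(Y_{j+l}(t),Y_j(t')\big)=\frac1{2\pi}\int_{-\pi}^\pi\cos\big(l\omega-\lambda(t-t')\big)(1+\tau\operatorname{sgn}\omega)\,d\omega.$$
This equals $\cos\lambda(t-t')$ for $l=0$, and $2\tau\sin(\lambda(t-t'))/(\pi l)$ for odd $l$. It vanishes for all other $l$. So the frozen processes are i.i.d. standard normal, and Assumption 2(1) holds with constant $\lambda$.

With $S(x)=\sin(\lambda x)/(\pi x)$, we obtain
$$\operatorname{Var}\langle\varphi,G_n\rangle=\frac1n\sum_{j=1}^n\varphi^h(j/n)^2+\frac{2\tau}{n^2}\sum_{j-j'\text{ odd}}\varphi^h(j/n)\,\varphi^h(j'/n)\,S\Big(\frac{j-j'}n\Big).$$
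The function $S$ is continuous, and the pairs with odd difference form a checkerboard of density $1/2$. These Riemann sums therefore converge to (1). ∎

### 5.6 Proof of Proposition 5

For large $n$ we have $\int_0^1\varphi^h=0$, so $\sum_i\varphi^h(i/n)=O(1)$. Under a constant mean, it follows that
$$\sqrt n\,\langle\varphi,\hat\mu_n\rangle=T_n+O(n^{-1/2}),\qquad T_n=\langle\varphi,G_n\rangle.$$
Part 1 now follows from Theorem 1(2).

In parts 2 and 3, the conclusion of Lemma 7(1) holds, by that lemma or by Gaussianity. Consider a subsequence along which $\operatorname{Var}(T_n)/s^2\to x\in[0,\infty]$. Along it, $\alpha_n\to\Lambda(x)$. For finite $x$, this follows from Lévy's continuity theorem and Slutsky's lemma. For $x=\infty$, the characteristic functions tend to zero away from the origin, which forces $|T_n|\to\infty$ in probability.

Since $\Lambda$ is strictly increasing, convergence of $\alpha_n$ implies convergence of $\operatorname{Var}(T_n)$ in $[0,\infty]$. The logarithmic averages $\overline V_N(\varphi)$ then have the same limit, and Theorem 3 gives the stated bounds. The stated values are attained by i.i.d. data and by the series in Theorems 2(2) and 4. ∎
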